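# The Binary-Symmetric Parallel-Relay Network with Shared Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what the binary-symmetric parallel-relay network can carry when its $K$ relays and its destination share unlimited prior entanglement, while every link remains a classical binary-symmetric channel. We show that, with long blocks, the destination can learn the sum of the bits received by the relays, each weighted by the capacity of that relay's outgoing link, with an error of at most 13 for every $K$.

For identical relays with source-to-relay cross-over probability $0<p<\frac12$, this has three consequences. First, for any fixed outgoing links of positive capacity, the gap between the capacity and 1 bit is within a $K$-independent factor of the gap for a destination that sees all the relays' signals. Second, if the total outgoing capacity is held fixed above $26/(1-2p)$, the capacity tends to 1 bit exponentially fast in $K$, whereas without entanglement it stays bounded away from 1. Third, for cross-over probabilities that approach $\frac12$ suitably with $K$, entanglement multiplies the capacity by a factor of order at least $K^{1/4}$.

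## 1 Introduction

This paper studies the binary-symmetric parallel-relay (BSPR) network of Ong, Johnson, and Kellett [1, 2] when the relays and the destination share an entangled state.

It was shown in [1] that uncoded bits get through this network if many relays forward what they hear and the destination takes a majority vote. The vote needs only the *number* of ones heard by the relays. Yet forwarding spends a whole link on each vote, so the total capacity of the second hop grows with $K$. We ask whether entanglement lets the destination count the votes without collecting them.

We show that it does. A scheme that we call *adding relays* counts the votes to within $\pm 13/c$ over links of capacity $c$, however many relays there are. As the counting error is bounded, it affects only near-ties.

Without entanglement, the uncoded case is the CEO problem. Berger, Zhang, and Viswanathan [3] proved that a finite total rate leaves a positive error probability there, even with infinitely many agents. Coded transmission through relays that do not know the codebook was studied in [4, 5]. For two unrestricted relays, bounds tighter than the cut-set bound appear in [6, 7].

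Entanglement can enlarge the capacity regions of classical multiple-access channels [8], and by unbounded factors when the senders have causal state information [9]. For one relay entangled with the source, Mizrahi and Pereg [10] showed that the cut-set bound survives when the relay has unit delay. They obtained a gain for a zero-delay relay channel built from the magic-square game. We know of no earlier capacity gain from entanglement in a network of binary-symmetric channels with unit-delay relays.

Our scheme draws on several earlier ideas. Adding distributed inputs in the phase of a shared state goes back to Grover [11] and Buhrman et al. [12], where each party sends at least one bit per sum. Here each relay can afford only $O(1/K)$ bits per sum. Weak nonlocal gates were implemented cheaply in [13, 14], using two-way communication, which the BSPR network lacks. Producing a phase from oscillator displacements is standard [15]. Splitting the cost of a quantum message into information revealed and information forgotten is due to Laurière and Touchette [16]. Our main technical step is Lemma 3, a masked displacement gate whose one-way cost is linear in its strength.

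Table 1 collects the comparisons. It rests on two upper bounds (Theorems 1 and 2), one coding theorem (Theorem 3), and three consequences (Theorems 4–6).

Table 1: Capacity of the symmetrical network without ($C$) and with ($C^*$) entanglement, in the notation of Section 2

| Regime | Without entanglement | With entanglement |
|---|---|---|
| $p$ and $c>0$ fixed | $1-C\ge p^3\,2^{-Kc/p^3}$ | $1-C^*=\Theta(\Delta)$ |
| $p$ and $\Gamma>26/\rho$ fixed | $1-C\ge p^3\,2^{-\Gamma/p^3}$ | $1-C^*\le 2e^{-K(\rho-26/\Gamma)^2/4}$ |
| $\rho=8/\sqrt K$, $c=6.5/\sqrt K$, $K\ge200$ | $C\le 82K^{-1/4}$ | $C^*>0.96$ |

## 2 Channel Model and Notation

At time $t$ the source sends a bit $U[t]$, and relay $i\in[1,K]$ receives $V_i[t]=U[t]\oplus Z_i[t]$. The relay sends $X_i[t]$, which may depend on $V_i[1],\dots,V_i[t-1]$. The destination receives $Y_i[t]=X_i[t]\oplus E_i[t]$. The noise bits are independent, with $\Pr\{Z_i[t]=1\}=p_{s,i}\in(0,\frac12)$ and $\Pr\{E_i[t]=1\}=p_{i,d}\in[0,\frac12]$.

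The capacity $C$ is the supremum of the rates at which a uniform message can be sent with vanishing error probability. Shared randomness does not change it.

**Definition 1.** *In an* entanglement-assisted code*, the relays and the destination hold parts of an arbitrary finite-dimensional quantum state, independent of the message and the noise. Each may process and measure its own part according to the signals it has received so far. The source and all links are classical. The resulting capacity is $C^*$.*

Let $H(\cdot)$ denote Shannon or binary entropy, and $S(\cdot)$ von Neumann entropy. Information is in bits unless nats are specified. We write

$$c_i=1-H(p_{i,d}),\qquad \Gamma=\sum_{i=1}^K c_i,\qquad \rho_i=1-2p_{s,i},\qquad \Delta=H(U|V_1,\dots,V_K),$$

where $U$ is uniform in the definition of $\Delta$. The network is *symmetrical* if $p_{s,i}=p$ and $c_i=c$ for all $i$. Whenever all $p_{s,i}$ equal $p$, we put $\rho=1-2p$. Bold letters denote blocks of length $n$, and $\mathrm i=\sqrt{-1}$.

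## 3 Upper Bounds to Capacity

The first bound is the broadcast cut, which entanglement does not affect.

**Theorem 1.** *Every BSPR network satisfies $C\le C^*\le 1-\Delta$.*

*Proof.* The shared state is independent of the message, so the destination's estimate depends on the message only through $(\mathbf V_1,\dots,\mathbf V_K)$. The channel from $U$ to $(V_1,\dots,V_K)$ is memoryless and symmetric, with capacity $1-\Delta$. □

To exhibit a gain, we need a bound on all unassisted codes that does not weaken as $K$ grows. We use reverse hypercontractivity [17], which Liu and Özgür [18] applied to the relay channel.

**Theorem 2.** *Let $p_{s,i}=p$ for all $i$. Choose $\varepsilon,p'\in(0,\frac12)$ with $(1-2\varepsilon)(1-2p')=\rho$, and suppose that*

$$\eta\triangleq\frac{\varepsilon(1-\varepsilon)(1-2p')^2}{4p'p^2(1-p)}<1 .$$

*Then, with $\kappa=\eta/(1-\eta)$,*

$$C\le 1-H(\varepsilon)+\kappa\Gamma. \tag{1}$$

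*Proof.* Let $F$ and $Z'$ be independent Bernoulli variables with parameters $\varepsilon$ and $p'$. Then $Z=F\oplus Z'$ has the Bernoulli($p$) law $P$. Working in nats, we first show that every nonzero $g\ge0$ on $\{0,1\}^n$ satisfies

$$\mathbb E\ln \mathbb E[g(\mathbf Z)|\mathbf F]\ \ge\ \frac{\ln \mathbb E\, g(\mathbf Z)^{1-\eta}}{1-\eta}=\max_\mu\big\{\mathbb E_\mu\ln g-(1+\kappa)D(\mu\|P^n)\big\}. \tag{2}$$

The equality is the Gibbs variational formula.

For $n=1$, scale $g$ so that $\nu=gP$ is a probability law, and write $\nu(1)=p+\delta$. The variable $L=\mathbb E[g(Z)|F]$ has mean 1 and is at least $p'/(1-p)$. Its variance is

$$\frac{\delta^2\varepsilon(1-\varepsilon)(1-2p')^2}{p^2(1-p)^2}.$$

Since $\ln L\ge L-1-(L-1)^2/(2\min\{L,1\})$, we get $\mathbb E\ln L\ge-2\eta\delta^2$. The expression in braces in (2) equals $-D(\mu\|\nu)-\kappa D(\mu\|P)$. By Pinsker's inequality it is at most

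$$-2(\mu(1)-p-\delta)^2-2\kappa(\mu(1)-p)^2\le-2\eta\delta^2 .$$

This proves (2) for $n=1$. For larger $n$, apply this case to the last coordinate. Then move the expectation over the other $F[t]$ inside, by convexity of $h\mapsto\ln\mathbb E e^{h}$, and use induction.

Now fix a code, and let $\mathbf U'=\mathbf U\oplus\mathbf F$ with $\mathbf F$ independent of the message and all network noise. Let $P_i(\cdot|\mathbf u)$ be the law of $\mathbf Y_i$ given $\mathbf U=\mathbf u$. Let $Q_i(\cdot|\mathbf u)$ be the same law with $p$ replaced by $p'$.

Apply (2) to $g(\mathbf z)=\Pr\{\mathbf Y_i=\mathbf y|\mathbf V_i=\mathbf u\oplus\mathbf z\}$, taking for $\mu$ the law of $\mathbf Z_i$ given $\mathbf U=\mathbf u$ and $\mathbf Y_i=\mathbf y$. This gives

$$\mathbb E\ln Q_i(\mathbf y|\mathbf u\oplus\mathbf F)\ge\ln P_i(\mathbf y|\mathbf u)-\kappa D(\mu\|P^n).$$

Averaging, and returning to bits,

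$$\mathbb E\,D\big(P_i(\cdot|\mathbf U)\,\|\,Q_i(\cdot|\mathbf U')\big)\le\kappa I(\mathbf V_i;\mathbf Y_i|\mathbf U)\le\kappa nc_i .$$

The $\mathbf Y_i$ are independent given $\mathbf U$. Using $\prod_iQ_i(\cdot|\mathbf U')$ as a reference law, we obtain

$$I(\mathbf U;\mathbf Y_1,\dots,\mathbf Y_K)\le I(\mathbf U;\mathbf U')+I(\mathbf U;\mathbf Y_1,\dots,\mathbf Y_K|\mathbf U')\le n(1-H(\varepsilon))+n\kappa\Gamma .$$

Fano's inequality gives (1). □

**Corollary 1.** *Let $p_{s,i}=p$ for all $i$. For every $K$,*

$$1-C\ge p^3\,2^{-\Gamma/p^3}. \tag{3}$$

*If $\Gamma\ge256\rho^2$, then also*

$$C\le4\rho\sqrt\Gamma. \tag{4}$$

*Proof.* For (3), take $\varepsilon=\frac12p^32^{-\Gamma/p^3}$. Then $p'\ge p-\varepsilon\ge7p/8$, so $\eta\le4\varepsilon/(7p^3)\le2/7$ and $\kappa\le\varepsilon/p^3$. Also $H(\varepsilon)\ge\varepsilon\log_2(1/\varepsilon)\ge\varepsilon(4+\Gamma/p^3)$. Hence $1-C\ge4\varepsilon$.

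For (4), we may assume that $t^2\triangleq\rho\sqrt\Gamma<1$. Take $1-2\varepsilon=t$, so that $1-2p'=\rho/t\le\frac14$ and $p\ge p'\ge\frac38$. Then $\eta\le2\rho^2/t^2\le\frac18$ and $\kappa\le3\rho^2/t^2$. As $1-H(\varepsilon)\le t^2$, (1) gives (4). □

## 4 Lower Bounds to Capacity

### 4.1 Adding Relays

Let $N$ be independent of all network variables, with density $\psi^2$, where

$$\psi(s)=\frac1{\sqrt{13}}\cos\frac{\pi s}{26}\quad\text{for }|s|\le13,\qquad \psi(s)=0\quad\text{otherwise}.$$

**Theorem 3.** *Consider any BSPR network and any weights $0\le\lambda_i\le c_i$. Let $U$ be uniform and let*

$$O=\sum_{i=1}^K\lambda_iV_i+N, \tag{5}$$

*with real addition. Then $C^*\ge I(U;O)$.*

*Moreover, suppose the source sends uncoded uniform bits. For any decision rule $\hat u(\cdot)$, entanglement-assisted relays working on long blocks can bring the average bit error probability arbitrarily close to $\Pr\{\hat u(O)\ne U\}$.*

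The destination will hold a counter with wave function $\psi$, and relay $i$ will translate it by $\lambda_iV_i$. We use two published results.

**State redistribution [19].** Let $ABMR$ be in a finite-dimensional pure state, where a sender holds $AM$ and a receiver holds $B$. Given $n$ copies and free entanglement, the systems $A$ can be moved to the receiver by one-way classical communication at any rate above

$$I(A;R|B)=S(A|B)+S(A|M). \tag{6}$$

The global state is preserved up to a trace-norm error that vanishes as $n\to\infty$. (This is the qubit rate of [19], doubled by teleportation.)

**Continuity [20].** If $A$ consists of finitely many harmonic oscillators, then $S(A|B)$ is continuous in trace norm on any set of states on which the mean energy of $A$ is bounded.

We also need three lemmas. The first bounds the cost (6).

**Lemma 1.** *Let $\Omega$ and $V$ be finite-valued classical variables, and let $ABM$ be in a pure state for each value of $(\Omega,V)$. If all entropies are finite, then*

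$$S(A|B\Omega)+S(A|MV)\le I(V;AB|\Omega)+I(\Omega;AM|V).$$

*Proof.* Conditioning reduces entropy, so

$$S(A|B\Omega)\le I(V;AB|\Omega)+S(AB|\Omega V)-S(B|\Omega V),$$
$$S(A|MV)\le I(\Omega;AM|V)+S(AM|\Omega V)-S(M|\Omega V).$$

By purity, the four entropies on the right cancel in the sum. □

The second lemma bounds the information in a displacement masked by Gaussian noise. From here on, $g$ denotes the square root of the standard normal density on the relevant Euclidean space.

**Lemma 2.** *Let $\xi_r$, $r\in\mathbb R^m$, be unit vectors with $\langle\xi_r,\xi_{r'}\rangle=e^{-|r-r'|^2/2}$. Let $r=\theta b+LG$, where $b$ is a fixed vector, $L$ is a fixed matrix, and $G$ is standard normal. Let $\theta$ be finite-valued and independent of $G$, with variance at most $\zeta$. Then the Holevo information about $\theta$ in $\xi_r$ is at most*

$$\int_0^1\ln\big(1+\zeta Q(\tau)\big)\,d\tau\quad\text{nats},$$

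*where*

$$Q(\tau)=b^{\mathsf T}(LL^{\mathsf T}+\tau I)^{-1}b=\min_h\Big\{|h|^2+\frac{|b+Lh|^2}{\tau}\Big\}. \tag{7}$$

*Proof.* The inner products determine the family up to an isometry, so we may take $\xi_r(x)=g(x)e^{\mathrm i r\cdot x}$.

Suppose first that $m=1$ and $r$ has variance $\nu$. The mixture of the $\xi_r$ has position variance 1 and momentum variance $\frac14+\nu$. Gaussian states maximize entropy for given second moments [21], so its entropy is at most

$$s(\nu)=(k+1)\ln(k+1)-k\ln k,\qquad\text{where } k\ge0,\ k(k+1)=\nu .$$

Equality holds for normal $r$. Differentiating,

$$s'(\nu)=\frac{\ln(1+1/k)}{2k+1}\le\ln\Big(1+\frac1\nu\Big)=\int_0^1\frac{d\tau}{\nu+\tau}. \tag{8}$$

For general $m$, diagonalize the covariance of $r$ and use subadditivity. The entropy is at most $\operatorname{Tr}s(\operatorname{Cov}r)$, again with equality for normal $r$.

Put $\Sigma_t=LL^{\mathsf T}+tbb^{\mathsf T}$. For $t>0$ these matrices have a common range containing $b$, to which we restrict. By (8), the Holevo information is at most

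$$\operatorname{Tr}s(\Sigma_\zeta)-\operatorname{Tr}s(\Sigma_0)=\int_0^\zeta b^{\mathsf T}s'(\Sigma_t)b\,dt\le\int_0^1\!\!\int_0^\zeta b^{\mathsf T}(\Sigma_t+\tau I)^{-1}b\,dt\,d\tau .$$

The last integrand equals $Q(\tau)/(1+tQ(\tau))$, which gives the bound. The second form in (7) is the regularized least-squares identity. □

The third lemma produces the phase $e^{\mathrm i\lambda\omega v}$ exactly, at a cost linear in $\lambda$.

**Lemma 3.** *Let $\lambda,\sigma>0$. Let $\Omega$ be a finite-valued real variable with $\mathbb E\Omega^2\le\sigma^2$, and let $V$ be an independent uniform bit. There are systems $A,B,M$ of finitely many oscillators, states $\phi_\omega$ and $\chi_v$ of $ABM$, unitaries $\mathsf P_v$ on $AM$, and unitaries $\mathsf D_\omega$ on $AB$, such that*

$$\mathsf D_\omega\mathsf P_v\phi_\omega=e^{\mathrm i\lambda\omega v}\chi_v\quad\text{for all }\omega,v. \tag{9}$$

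*The states $\mathsf P_V\phi_\Omega$ have finite energy and satisfy*

$$S(A|B\Omega)+S(A|MV)<8\sigma\lambda\quad\text{bits}. \tag{10}$$

*Proof.* Fix $\beta,\gamma>0$ with $\beta\gamma=\lambda$, and an integer $J\ge2$. In $\mathbb R^J$, with coordinates $j=1,\dots,J$, define

$$w=(2^{-j/2})_j,\qquad f=w/|w|^2,\qquad T=\operatorname{diag}(2^{-j}).$$

System $A$ has coordinate $x\in\mathbb R^J$, and $B$ has coordinate $y\in\mathbb R^J$. System $M$ has coordinates $a\in\mathbb R^J$ and $z\in w^\perp$. Write

$$d=\beta\omega w+Ty,\qquad r=\gamma vf+z,$$

and let

$$\phi_\omega=g(y)\,g(z)\,g(a)\,g(x-d)\,e^{\mathrm i a\cdot(x-d)} .$$

Let $\mathsf P_v$ be multiplication by $e^{\mathrm i r\cdot x}$, and let $\mathsf D_\omega$ substitute $x+d$ for $x$. All the resulting wave functions are Gaussian, so their energies and entropies are finite. Since $r\cdot w=\gamma v$,

$$\mathsf D_\omega\mathsf P_v\phi_\omega=e^{\mathrm i\lambda\omega v}\;g(y)g(z)g(a)g(x)\,e^{\mathrm i(a+r)\cdot x+\mathrm i(Tr)\cdot y}. \tag{11}$$

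Only the first factor depends on $\omega$, which proves (9). We now bound the two terms of Lemma 1, in nats.

*The information about $\Omega$ in $AM$.* The unitary $\mathsf P_v$ does not affect this term. Tracing out $B$ from $\phi_\omega$ leaves a mixture, over standard normal $y$, of pure states indexed by $d$. Their inner products are $e^{-|d-d'|^2/2}e^{-|d-d'|^2/8}$. So Lemma 2 applies with $\theta=\beta\Omega$, $b=\sqrt{5/4}\,w$ and $L=\sqrt{5/4}\,T$. Here

$$Q(\tau)\le\frac54\sum_j\frac{2^{-j}}{4^{-j}+\tau}.$$

Using $\ln(1+\zeta Q)\le\zeta Q$ and $1+4^j\le5^j$, we get

$$I(\Omega;AM|V)\le\tfrac54\beta^2\sigma^2\sum_j2^{-j}\ln(1+4^j)\le\tfrac52(\ln5)\beta^2\sigma^2<4.03\,\beta^2\sigma^2. \tag{12}$$

*The information about $V$ in $AB$.* The unitary $\mathsf D_\omega$ does not affect this term. Tracing out $M$ from (11) leaves the ensemble of Lemma 2 with displacement

$$(a+r,\,Tr)=\gamma V\,(f,\,Tf)+(a+z,\,Tz),$$

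where $(a,z)$ is standard normal on $\mathbb R^J\times w^\perp$. Thus $b=(f,Tf)$ and $\zeta=\gamma^2/4$.

For $1\le j\le J$, let $u$ be $2^{j/2}$ times the $j$th unit vector. Then $u\cdot w=1$, so $u-f$ is the projection of $u$ onto $w^\perp$. In (7), choose $h=(a,z)=(-u,\,u-f)$. This gives $b+Lh=(0,Tu)$ and $|h|^2\le2|u|^2$, so

$$Q(\tau)\le2^{j+1}+2^{-j}/\tau .$$

The integral of this bound over $[4^{-j},4^{1-j}]$ is $2^{-j}(6+\ln4)$. On $[0,4^{-J}]$, the bound with $j=J$ shows that the integral of $\ln(1+\zeta Q)$ is $O(J4^{-J})$ for fixed $\gamma$. As $(6+\ln4)/4<1.85$, a large enough $J$ gives

$$I(V;AB|\Omega)\le1.85\,\gamma^2. \tag{13}$$

Choose $\beta$ and $\gamma$ to make the final bounds in (12) and (13) equal, and then choose $J$. The two bounds sum to $2\sqrt{4.03\times1.85}\,\sigma\lambda<5.47\,\sigma\lambda$ nats, which is less than $8\sigma\lambda$ bits. □

**Remark 1.** The variables $a$, $y$ and $z$ are masks, and (9) holds without them. However, an unmasked displacement of size $\sqrt\lambda$ carries information of order $\lambda\log(1/\lambda)$. The $J$ scales remove this logarithm from both terms at once. This is what keeps $\Gamma$ bounded in Section 4.3.

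*Proof of Theorem 3.* Relays with $\lambda_i=0$ are left unused. Fix a quantizer $q$ with finitely many values.

*Step 1: one symbol, assuming that quantum systems can be sent.* Regard $\psi$ as a function on a circle of circumference $\ell>26+\sum_i\lambda_i$, so that (5) does not wrap around. Expand it as $\sum_\omega\alpha_\omega|\omega\rangle$, where $|\omega\rangle$ is the function $\ell^{-1/2}e^{-\mathrm i\omega s}$ and $\omega\in(2\pi/\ell)\mathbb Z$. By Parseval's identity,

$$\sum_\omega|\alpha_\omega|^2\omega^2=\int\psi'(s)^2ds=\sigma^2,\qquad\sigma=\frac{\pi}{26}.$$

Discard all $|\omega|$ above a cutoff and renormalize. This changes $\psi$ arbitrarily little and does not increase the second moment.

Apply Lemma 3 to each $\lambda_i$, with $\Pr\{\Omega=\omega\}=|\alpha_\omega|^2$. The shared state is

$$\sum_\omega\alpha_\omega|\omega\rangle\otimes\bigotimes_i\phi^{(i)}_\omega .$$

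Relay $i$ holds $A_iM_i$. The destination holds the counter $|\omega\rangle$ and every $B_i$.

On receiving $v_i$, relay $i$ applies $\mathsf P^{(i)}_{v_i}$. Suppose that it then hands $A_i$ to the destination, which applies $\mathsf D^{(i)}_\omega$ controlled by the counter. By (9), the state becomes

$$\Big(\sum_\omega\alpha_\omega e^{\mathrm i\omega\sum_i\lambda_iv_i}|\omega\rangle\Big)\otimes\bigotimes_i\chi^{(i)}_{v_i}.$$

The counter has been translated by $\sum_i\lambda_iv_i$. Measuring its position yields $O$, up to an arbitrarily small error in total variation. The cost (10) for relay $i$ is less than $8\pi\lambda_i/26<c_i$.

*Step 2: reduction to finite dimensions.* In the shared state, project each $B_i$ onto at most $m$ energy quanta and renormalize. The reduced state of $B_i$ in $\phi^{(i)}_\omega$ does not depend on $\omega$, so the law of $\Omega$ is unchanged.

After $\mathsf P^{(i)}_{v_i}$, let the relay apply an isometry from $A_i$ to $A_i$ and a new part of $M_i$. It maps a number state $|k\rangle$ to $|k\rangle|0\rangle$ if $|k\rangle$ has at most $m$ quanta, and to $|0\rangle|k\rangle$ otherwise.

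As $m\to\infty$, the states converge in norm to those of Step 1, and the mean energy of $A_i$ stays bounded. By continuity, for large $m$ each cost is still below $c_i$. The same measurement at the destination then produces a pair $(U,\tilde q)$ whose law is arbitrarily close to that of $(U,q(O))$.

Now $A_i$ and $B_i$ are finite-dimensional, and there are finitely many pairs $(\omega,v_i)$. By the Schmidt decomposition, both $M_i$ and the relay's initial share have finite-dimensional support.

*Step 3: using the classical links.* Purify the inputs as

$$\sum_{u,v_1,\dots,v_K}\sqrt{p(u,v_1,\dots,v_K)}\;|u,v_1,\dots,v_K\rangle_{R_0}\otimes\bigotimes_i|v_i\rangle ,$$

where relay $i$ holds $|v_i\rangle$ and nobody acts on $R_0$. Measuring $R_0$ recovers the actual classical inputs. Let $\Psi$ be the global pure state after the relays' local operations, and take $n$ copies.

For each $i$, apply state redistribution to $\Psi$. The sender transfers $A_i$ and keeps $M_i$ and $|v_i\rangle$. The receiver's side information is $B_i$ and the counter. Everything else is the reference.

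Dephasing the counter can only increase the first term of (6). In the second term, both $V_i$ and $\Omega$ are already classical, because $R_0$ and the counter are traced out. So the rate is at most $S(A_i|B_i\Omega)+S(A_i|M_iV_i)<c_i$. A channel code carries this message reliably over link $i$ during the next block.

Each transfer changes only the ownership of $A_i$, up to a vanishing error. The destination can therefore run the $K$ decoders in turn, and the $K$ errors add. Each encoder acts only on its own relay's systems, so it commutes with the other encoders and with the earlier decoders. Hence all relays can encode simultaneously, without feedback.

The destination finally performs the measurement of Step 2 on every copy. The joint law of $\mathbf U$ and the outcomes is within $o(1)$, in total variation, of $n$ independent copies of $(U,\tilde q)$. Taking $q=\hat u$ proves the claim for uncoded transmission.

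*Step 4: coding at the source.* With fresh entanglement in each block, Step 3 defines a classical channel that is memoryless from block to block. Under uniform inputs its mutual information is $n(I(U;\tilde q)-o(1))$. An outer code over many blocks achieves this rate, and the one-block relay delay costs a vanishing fraction of it. Tightening the approximations and refining $q$ gives $C^*\ge I(U;O)$. □

### 4.2 Coded Transmission with Adding Relays

We first choose the weights so that the counter records the log-likelihood ratio.

**Theorem 4.** *Consider a BSPR network with all $c_i>0$. Let $\ell_i=\ln\frac{1-p_{s,i}}{p_{s,i}}$ and $\mu=\max_i\ell_i/c_i$. Then*

$$\Delta\le1-C^*\le e^{26\mu}\Delta. \tag{14}$$

*Proof.* The left inequality is Theorem 1. For the right one, take $\lambda_i=\ell_i/\mu$ in Theorem 3.

The log-likelihood ratio of $U$ given all the $V_i$ is $\Lambda=\sum_i\ell_i(2V_i-1)$. The variable $\Lambda'=2\mu O-\sum_i\ell_i$ is a function of $O$, and $|\Lambda'-\Lambda|\le26\mu$. Put $\tilde U=2U-1$. Cross-entropy bounds entropy from above, and $\log(1+tx)\le t\log(1+x)$ for $t\ge1$ and $x\ge0$. Therefore

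$$H(U|O)\le\mathbb E\log_2\big(1+e^{-\tilde U\Lambda'}\big)\le e^{26\mu}\,\mathbb E\log_2\big(1+e^{-\tilde U\Lambda}\big)=e^{26\mu}\Delta .\qquad\square$$

**Special case: a symmetrical network with fixed $p$ and $c>0$**

Here $\mu$ does not depend on $K$, so (14) determines $1-C^*$ up to a constant factor.

Let $z_p=2\sqrt{p(1-p)}$. The inequality $H(x)\le2\sqrt{x(1-x)}$ gives $\Delta\le z_p^K$. For even $K$, $\Delta$ is at least the probability of a tied vote, which is at least $z_p^K/(K+1)$. Since $\Delta$ is non-increasing in $K$,

$$\lim_{K\to\infty}-\frac1K\log_2(1-C^*)=\log_2\frac1{z_p}. \tag{15}$$

This exponent does not depend on the second hop. By (3), the unassisted exponent is at most $c/p^3$. So entanglement strictly improves the exponent whenever $c<p^3\log_2(1/z_p)$, and by an unbounded factor as $c\to0$.

**Remark 2.** For the parameters $p_s=0.05$ and $p_d=0.3$ used in [1], the exponent (15) is about 1.20. The exponent of forwarding relays is about 0.10.

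### 4.3 Uncoded Transmission with Adding Relays

We next weight each vote by the capacity of its link.

**Theorem 5.** *Consider a BSPR network with $\sum_ic_i\rho_i>26$, and let*

$$P_b=\exp\left[-\frac{\big(\sum_ic_i\rho_i-26\big)^2}{2\sum_ic_i^2}\right].$$

*With uncoded transmission at the source, entanglement-assisted relays working on long blocks achieve any average bit error probability above $P_b$. Also, $C^*\ge1-2\sqrt{P_b}$.*

*Proof.* Take $\lambda_i=c_i$ in Theorem 3, and decide $\hat u=1$ exactly when $O>\Gamma/2$. As $|N|\le13$, an error requires $\sum_ic_iZ_i\ge\Gamma/2-13$. This sum has mean $\Gamma/2-\frac12\sum_ic_i\rho_i$. Hoeffding's inequality [22, Theorem 2] bounds the error probability by $P_b$. Fano's inequality and $H(x)\le2\sqrt x$ give $H(U|O)\le2\sqrt{P_b}$. □

**Special case: a symmetrical network with fixed $p$ and fixed $\Gamma>26/\rho$**

With $c=\Gamma/K$, Theorem 5 and (3) give, for every $K\ge\Gamma$,

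$$1-C^*\le2\exp\Big[-\frac K4\Big(\rho-\frac{26}\Gamma\Big)^2\Big],\qquad 1-C\ge p^3\,2^{-\Gamma/p^3}. \tag{16}$$

Thus dividing a fixed second hop among more relays drives $C^*$ to 1 bit/channel use, while $C$ stays bounded away from 1.

**Remark 3.** The uncoded part of Theorem 5 also concerns the binary symmetric CEO problem. It shows that the positive error floor of [3] disappears at a finite total rate once the agents and the decoder share entanglement.

### 4.4 The Gain from Entanglement

The gaps in (16) may both be small. When both hops are very noisy, the capacities themselves differ widely.

**Theorem 6.** *For $K\ge200$, consider the symmetrical network with $\rho=8/\sqrt K$ and $c=6.5/\sqrt K$. Then $C^*>0.96$ and $C\le82K^{-1/4}$. In particular, $C^*/C$ is unbounded over BSPR networks.*

*Proof.* Here $\sum_ic_i\rho_i=52$ and $\sum_ic_i^2=42.25$, so $P_b=e^{-8}$. Theorem 5 gives $C^*\ge1-2e^{-4}>0.96$. Also $\Gamma=6.5\sqrt K\ge256\rho^2$, so (4) gives $C\le32\sqrt{6.5}\,K^{-1/4}\le82K^{-1/4}$. □

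## 5 Reflection

Forwarding relays deliver individual votes, and decoding relays deliver the message. Adding relays deliver the tally, with an error that does not grow with the number of voters.

With fixed identical links, this attains the cut-set gap to 1 bit up to a constant factor. With a fixed total second-hop capacity above $26/\rho$, it attains 1 bit in the limit of many relays, which no unassisted code can do.

The scheme needs long blocks, noiseless prior entanglement, and a destination that shares in it. Its constants were not optimized, and the separations proved here appear only for large $K$.

Two questions remain. One is the least total second-hop capacity at which $C^*\to1$, which we have only bounded above by $26/\rho$. The other is whether any finite total suffices when only the relays are entangled.
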